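# Convex Kernel Learning with and without an Out-of-sample Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be gained by learning a kernel through a semidefinite program instead of fixing it in advance. The answer depends on whether the learned kernel matrices extend out of sample. If they do, the gain is at most polynomial. For every such model of polynomial size, every input distribution and every $n$, one label-independent kernel matches the model with norm $n^{O(1)}$, up to an error of $O(\log n)$ times the sum of $1/n$ and the model's Rademacher complexity on $n$ points. This holds for all label distributions and all convex Lipschitz losses at once, and for every semidefinitely representable hypothesis class. The main tool is a new positivity theorem for matrix-valued functions with a gap in their Fourier spectrum. Without an extension, the gain can be superpolynomial. We construct a multi-layer data-adaptive kernel model, given by one semidefinite program of almost linear size, that competes with all stationary kernels on $\{0,1\}^d$ from $2^{O(d/\log d)}$ examples. Every polynomial-size model with an out-of-sample extension needs $2^{\Omega(d)}$ examples for the same generalization guarantee.

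**Keywords:** non-parametric kernel learning, semidefinite programming, out-of-sample extension, Rademacher complexity

## 1. Introduction

A kernel method commits to a representation before it sees any label. This makes training convex, but it is a real restriction: some simple classes have a small margin under every kernel (Ben-David et al., 2002; Kamath et al., 2020). Kernel learning tries to keep the convexity and remove the restriction. Following Lanckriet et al. (2004), one optimizes the kernel matrix together with the predictor, over a set described by linear matrix inequalities. Whether this helps is an old question of the field (Cortes, 2009). We study it for all formulations of polynomial size.

### 1.1 Review of Related Results

In parametric kernel learning, the candidates are kernel functions on the whole input space. Their estimation error is well understood (Srebro and Ben-David, 2006; Cortes et al., 2010). Comparisons with a fixed kernel are known for particular families. For example, Kothari and Livni (2019) show that one universal Hilbert space accounts for all Euclidean kernels.

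In non-parametric kernel learning, the candidates are matrices on the sample. The data-adaptive non-parametric kernel (DANK) of Liu et al. (2020) has the form $F\odot K$, where $K$ is given and the positive semidefinite (PSD) multiplier $F$ is learned. That paper raises three issues. A sample-dependent kernel falls outside existing generalization theory, it has no canonical out-of-sample extension, and a multi-layer version remains to be designed. Our results connect these issues. A different multi-layer method, due to Daniely et al. (2024), beats fixed representations by solving a sequence of convex programs, each built from the solution of the previous one. We consider a single program whose feasible set does not use the labels.

We also draw on lower bounds for semidefinite extended formulations (Lee et al., 2015; Kothari and Lin, 2026; Pelleriti and Pokutta, 2026). The closest, by Pelleriti and Pokutta, needs independence of order $\log m$ to rule out programs of size $m$. On $n\ge d^2$ points of $\{0,1\}^d$, a random parity is only $O(d/\log n)$-wise independent. For learning parities this route therefore stops at $2^{O(\sqrt d)}$.

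On the algorithmic side, Blum et al. (2003) learn noisy parities in time $2^{O(d/\log d)}$, and Kalai et al. (2008) do so agnostically. Kothari et al. (2026) give a refutation algorithm with that running time and show that the sum-of-squares hierarchy does not capture it.

### 1.2 Contributions

Call a model *hereditary* if a solution that is feasible on a sample remains feasible on every subsample. Every model with an exact out-of-sample extension is hereditary. We prove the following.

- **Hereditary models gain only polynomially.** Every hereditary semidefinite model of polynomial size is simulated by a single fixed kernel with polynomial overhead (Theorem 3). Nothing is assumed about the form of the constraints.
- **Constantly many moments suffice.** If a PSD-valued function on the cube has small Fourier coefficients in degrees $h+1,\dots,2h$, then a damped version of its part of degree at most $h$ is nearly PSD (Theorem 5). This is what makes the overhead polynomial rather than quasi-polynomial.
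- **Sample-dependent models can gain superpolynomially.** A jointly convex multi-layer DANK model has a distribution-free generalization bound (Theorem 8) and contains every stationary kernel (Proposition 9). It beats every hereditary model of polynomial size (Corollary 10).

### 1.3 Notation

**Matrices:** $\mathcal S^m$ and $\mathcal S^m_+$ are the symmetric and PSD matrices of order $m$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The entrywise product is $\odot$. We put $\xi(A)=\max\{0,-\lambda_{\min}(A)\}$.

**Functions on the cube:** $\sigma$ is a uniform sign vector and $\sigma_T=\prod_{i\in T}\sigma_i$. A matrix-valued function has the expansion $B(\sigma)=\sum_T\widehat B(T)\sigma_T$. A *$D$-sum of squares* is a finite sum of terms $\Psi\Psi^\top$, where each matrix polynomial $\Psi$ has degree at most $D$.

**Learning:** To avoid measurability conditions, the input space $\mathcal X$ and the label spaces are finite. The bounds in Section 3 do not depend on their sizes. A *loss* $\ell(u,y)$ is convex and 1-Lipschitz in $u$, as are the hinge and $\varepsilon$-insensitive losses. The risk of $f$ is $\mathcal E_P(f)=\mathbb E_P\,\ell(f(x),y)$. The norm in the reproducing kernel Hilbert space of $k$ is $\|\cdot\|_k$.

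### 1.4 Paper Organization

Section 2 defines the models. Section 3 reduces hereditary models to a fixed kernel. Section 4 gives the multi-layer model and the separation. Section 5 concludes, and the appendices contain the longer proofs.

## 2. Convex Kernel Learning Models

### 2.1 Model Formulation

Given inputs $S=(x_1,\dots,x_t)$, a kernel learning method specifies a set $\mathcal K_S\subseteq\mathcal S_+^t$, normalized so that diagonal entries are at most one. The predictions of norm at most one form the set
$$
\mathcal H_S=\{f\in\mathbb R^t:\ ff^\top\preceq G\ \text{ for some } G\in\mathcal K_S\}. \tag{1}
$$
Training minimizes the empirical loss over $\mathcal H_S$. A norm bound $\Lambda$ other than one is handled by the loss $\Lambda^{-1}\ell(\Lambda u,y)$. By the Schur complement, (1) adds one linear matrix inequality of order $t+1$ to the description of $\mathcal K_S$. We therefore work with the sets $\mathcal H_S$ directly.

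**Definition 1.** A *model* $\mathcal H$ assigns a nonempty set $\mathcal H_S\subseteq[-1,1]^t$ to every $S\in\mathcal X^t$, for every $t$. It has *size at most $m$* on $S$ if
$$
\mathcal H_S=\{f(z):\ z\in\mathbb R^p,\ M(z)\succeq0\}
$$
for some $p$ and affine maps $f:\mathbb R^p\to\mathbb R^t$ and $M:\mathbb R^p\to\mathcal S^m$. It is *hereditary* if, for every subsequence $S'$ of $S$, each vector of $\mathcal H_S$ restricts to a vector of $\mathcal H_{S'}$.

The maps $f$ and $M$ may depend on $S$ in any way. For a distribution $P$ with input marginal $\mu$, define the training risk and the Rademacher complexity by
$$
\widehat{\mathcal E}_{P,t}(\mathcal H)=\mathbb E\inf_{f\in\mathcal H_S}\frac1t\sum_{i=1}^t\ell(f_i,y_i),
\qquad
\mathfrak R_n(\mathcal H)=\mathbb E\sup_{f\in\mathcal H_S}\frac1n\sum_{i=1}^n\sigma_if_i ,
$$
where the samples are i.i.d. of sizes $t$ and $n$ respectively.

A small $\mathfrak R_n$ is necessary for any generalization bound that holds for all label distributions. Indeed, on pure noise the hinge training risk is $1-\mathfrak R_n$, while every predictor has test risk at least one.

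### 2.2 Out-of-sample Extension

We say that a model *contains* a function on $\mathcal X$ if the values of that function are feasible on every sample. A model has an *exact out-of-sample extension* if every feasible vector is the restriction of a contained function. Such a model is hereditary.

A model without an extension can still predict, by solving its program with the test input included. Given $t-1$ labelled examples, insert the test input at a uniformly random position. Hide each known label independently with probability $1/2$. Minimize the loss on the visible labels over $\mathcal H_S$, breaking ties by a fixed rule, and return the test coordinate. A standard symmetrization gives the following guarantee.

**Proposition 2.** *If the sets $\mathcal H_S$ are compact, this rule has expected test loss at most $\widehat{\mathcal E}_{P,t}(\mathcal H)+2\mathfrak R_t(\mathcal H)$.*

*Proof.* Let $\sigma_i=1$ mark the hidden positions, and let $\hat f$ be the minimizer. Conditioning a uniform $\sigma$ on $\sigma_i=1$ reproduces the rule with test position $i$. The expected test loss is therefore
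$$
\frac1t\mathbb E\sum_i(1+\sigma_i)\ell(\hat f_i,y_i)
=\frac1t\mathbb E\sum_i(1-\sigma_i)\ell(\hat f_i,y_i)+\frac2t\mathbb E\sum_i\sigma_i\ell(\hat f_i,y_i).
$$
The first term can only increase if $\hat f$ is replaced by the minimizer for all $t$ labels. That minimizer is independent of $\sigma$, so the term is at most $\widehat{\mathcal E}_{P,t}$. The second term is at most $2\mathfrak R_t$ by the contraction inequality (Ledoux and Talagrand, 1991). ∎

### 2.3 Connections to Existing Models

**Families of kernel functions:** If $\mathcal K_S$ consists of the Gram matrices of a fixed family of kernels, the model has an exact out-of-sample extension. Examples are multiple kernel learning and the tessellated kernels of Colbert and Peet (2020).

**Constraints on the kernel matrix:** A constraint inherited by principal submatrices gives a hereditary model. Examples are the DANK constraint $\|F-\mathbf 1\mathbf 1^\top\|_{\rm F}\le r$ for fixed $r$, and a bound on a hyperkernel norm (Ong et al., 2005). Both have size $O(t^2)$.

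**Other convex classes:** Definition 1 does not mention kernels. It covers every bounded function class whose restrictions to samples are semidefinitely representable, such as nuclear-norm balls and Lipschitz or monotone functions.

## 3. Hereditary Models Reduce to a Fixed Kernel

### 3.1 The Simulation Theorem

**Theorem 3.** *Let $a\ge1$ and $n\ge2$ be integers, and put $t=n^{11}$ and $N=n^{78a}$. Let $\mathcal H$ be a hereditary model of size at most $t^a$ on samples of $t$ points. For every input distribution $\mu$ there is a kernel $k_0$, of rank at most $N$ and with $k_0(x,x)\le1$, such that*
$$
\min_{\|u\|_{k_0}\le N^{3/2}}\mathcal E_P(u)\ \le\ \widehat{\mathcal E}_{P,t}(\mathcal H)+C_a\log n\,\Big(\mathfrak R_n(\mathcal H)+\frac1n\Big) \tag{2}
$$
*for every loss and every distribution $P$ with marginal $\mu$. The constant $C_a=2^{O(a)}$ depends only on $a$.*

*Proof.* See Appendix B.2. ∎

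**Remark:** The training risk in (2) is at most the risk of any function contained in the model. If there is an exact out-of-sample extension, this includes every predictor that the model can output, at any sample size. An ordinary support vector machine with kernel $k_0$ comes within $\epsilon$ of the left side of (2) from $O(N^3/\epsilon^2)$ examples. So once the model generalizes on $n$ points to accuracy $\epsilon/\log n$, a fixed kernel matches it to accuracy $O(\epsilon+\log n/n)$ on polynomially many points.

**Remark:** The numerical constants are not optimized, but the exponent must grow linearly in $a$. Take $2^d\approx n^a$ and let the model be the convex hull of the signed parities on $\{0,1\}^d$. It has size $2^{d+1}$ and $\mathfrak R_n=O(\sqrt{a\log n/n})$. By inequality (11) below, a fixed kernel needs norm $\Omega(n^{a/2})$ to reach hinge risk $1/2$ on all parities.

Theorem 3 follows by duality from the next statement. It says that a small hereditary model cannot correlate with many nearly orthogonal labelings unless it also correlates with noise.

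**Proposition 4.** *Under the assumptions of Theorem 3, let $(x_i,c_{1i},\dots,c_{Ni})$, $i\in[t]$, be i.i.d. Suppose that $x_i\sim\mu$, $|c_{ji}|\le1$, and $|\mathbb E\,c_{ji}c_{j'i}|\le1/N$ for $j\ne j'$. Then*
$$
\frac1N\sum_{j=1}^N\mathbb E\sup_{f\in\mathcal H_S}\frac1t\sum_{i=1}^tc_{ji}f_i\ \le\ C_a\log n\,\Big(\mathfrak R_n(\mathcal H)+\frac1n\Big).
$$

*Proof.* See Appendix B.1. ∎

### 3.2 Positivity across a Fourier Gap

To prove Proposition 4, we combine the solutions for the $N$ labelings into a solution for random labels on a random subsample. The weights form a low-degree polynomial in the random labels, as in pseudo-calibration (Barak et al., 2016). Some weights are negative, so feasibility is the difficulty. Passing to a random subsample, a device also used by Lee et al. (2015), makes one band of Fourier coefficients small. Higher coefficients remain uncontrolled. The following theorem shows that one band is enough.

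**Theorem 5.** *For all integers $h,R\ge1$ there are $\alpha_0,\dots,\alpha_h\in(0,1]$, with $\alpha_0=1$ and $\alpha_1\ge256^{-h}/(3R)$, such that every $B:\{\pm1\}^n\to\mathcal S^m_+$ satisfies*
$$
\mathbb E_\sigma\,\xi\Big(\sum_{|T|\le h}\alpha_{|T|}\widehat B(T)\sigma_T\Big)\ \le\sum_{h<|T|\le2h}\|\widehat B(T)\|_2+8mn^he^{-R}\|\widehat B(\emptyset)\|_2 .
$$

*Proof.* See Appendix A.3. ∎

The proof uses two lemmas. The first is the basic form of a decomposition due to Kothari and Lin (2026). We include their argument for completeness.

**Lemma 6.** *Let $A:\{\pm1\}^n\to\mathcal S^m$ satisfy $0\preceq A\preceq I$, and put $\tilde A=\sum_Te^{-|T|}\widehat A(T)\sigma_T$. For every integer $R\ge1$ there is an $R^2$-sum of squares $Q$ with*
$$
\mathbb E\|\tilde A-Q\|_*\le4me^{-R}\qquad\text{and}\qquad\mathbb E\operatorname{tr}Q\le\mathbb E\operatorname{tr}A .
$$

*Proof.* See Appendix A.1. ∎

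The degree needed in Lemma 6 grows with $\log m$. The second lemma is the new step. It lowers the degree to a constant and reproduces the low coefficients exactly, up to known factors.

**Lemma 7.** *Let $h,D\ge1$ be integers, and put $\rho=256^{-h}/\sqrt{10D}$ and $\nu_r=\rho^r4^{r^2}$. For every $D$-sum of squares $Q$ there is a PSD-valued polynomial $Q'$ of degree at most $2h$ such that*
$$
\widehat{Q'}(T)=\nu_{|T|}\,\widehat Q(T)\qquad\text{for all }|T|\le h .
$$

*Proof.* See Appendix A.2. ∎

## 4. A Multi-layer DANK Model

We now show that Theorem 3 fails without heredity.

### 4.1 Model Formulation

DANK controls its multiplier by a fixed regularizer. We instead treat selected entries of the multiplier as a predictor on pairs, and control that predictor by another learned kernel. Repeating this step gives a multi-layer model. Clustering keeps the number of selected entries small.

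Fix a depth $L\ge1$, a block size $b\ge2$, and cluster maps $\pi_l:\mathcal X^{2^l}\to[v]$ for $0\le l\le L$. Let $k$ be an initial kernel with $k(x,x)\le1$, and let $K$ be its Gram matrix on $S$.

**Index sets.** The set $\mathcal Z_l$ consists of $2^l$-tuples of distinct indices, starting from $\mathcal Z_0=[t]$. The cluster of a tuple is $\pi_l$ applied to its inputs. For $l<L$ we form *blocks* within each cluster as follows.

1. Scan the unused tuples, keeping each one that is disjoint from those already kept in this scan.
2. When $b$ tuples have been kept, declare them a block, mark them used, and start a new scan.
3. Stop when a scan ends with fewer than $b$ tuples.

The set $\mathcal Z_{l+1}$ contains one concatenation $zz'$ for each unordered pair $\{z,z'\}$ in a common block.

**Constraints.** For $1\le l\le L$, let $F_l$ be a symmetric matrix with unit diagonal, indexed by $\mathcal Z_{l-1}$. Define $f_l\in\mathbb R^{\mathcal Z_l}$ by $f_l(zz')=F_l(z,z')$. The set $\mathcal H_S$ consists of all $f_0\in\mathbb R^t$ for which the following system is feasible:
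$$
\begin{aligned}
&F_1\succeq0,\qquad f_0f_0^\top\preceq F_1\odot K,\\
&f_lf_l^\top\preceq F_{l+1}\quad(1\le l<L),\\
&f_L\text{ is constant on each cluster of }\mathcal Z_L .
\end{aligned}\tag{3}
$$
The learned kernel matrix is $F_1\odot K$, and all layers are optimized together.

The index sets follow the bucketing of Blum et al. (2003). The use of small blocks, with a Cauchy–Schwarz step in each, appears in the refutation algorithm of Kothari et al. (2026). What is added here is that the whole recursion can be imposed as one convex constraint on a kernel matrix.

### 4.2 Generalization and Flexibility

**Theorem 8.** *Model (3) has size at most $4tb^L$. If $t\ge4^Lb^2v$, then for every sample $S$ of $t$ points and all cluster maps,*
$$
\mathbb E_\sigma\sup_{f\in\mathcal H_S}\frac1t\sum_{i=1}^t\sigma_if_i\ \le\ 3\,b^{-1/2^L}.
$$

*Proof.* See Appendix C.1. ∎

Now let $\mathcal X$ be a finite group with identity $e$. A *stationary kernel* is a real PSD kernel of the form $\phi(x^{-1}x')$ with $\phi(e)=1$.

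**Proposition 9.** *Let $\mathcal X=G_0\supseteq G_1\supseteq\dots\supseteq G_{L+1}=\{e\}$ be subgroups with successive indices at most $v$. There are cluster maps for which model (3) contains the unit ball of the kernel $\phi(x^{-1}x')\,k(x,x')$, for every stationary $\phi$.*

*Proof.* Give each tuple a group element by $\gamma(i)=x_i$ and $\gamma(zz')=\gamma(z)^{-1}\gamma(z')$. When $\gamma(z)\in G_l$, let $\pi_l$ record the coset $\gamma(z)G_{l+1}$, and define $\pi_l$ arbitrarily otherwise. By induction, $\gamma(z)\in G_l$ for all $z\in\mathcal Z_l$.

Put $F_l(z,z')=\phi(\gamma(z)^{-1}\gamma(z'))$, so that $f_l(z)=\phi(\gamma(z))$ for $l\ge1$. Then
$$
\begin{pmatrix}1&f_l^\top\\ f_l&F_{l+1}\end{pmatrix}
$$
is the Gram matrix of $\phi$ at the points $e$ and $\gamma(z)$, $z\in\mathcal Z_l$. Hence $f_lf_l^\top\preceq F_{l+1}$. At level $L$ the cluster determines $\gamma(z)$, so the last constraint holds. Finally, $F_1\odot K$ is the Gram matrix of the product kernel on $S$. ∎

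**Remark:** At constant depth and accuracy, a program of linear size on $O(v)$ examples competes with all stationary kernels on a group of order $v^{L+1}$. Each layer adds one to the exponent.

### 4.3 The Separation

**Corollary 10.** *Let $\mathcal X=\{0,1\}^d$, with addition modulo two.*

*(i) There is an explicit model containing the unit balls of all stationary kernels, and an integer $n_0=2^{(2+o(1))d/\log_2d}$, with the following property. For all $t\ge n_0$ the model has size $t^{1+o(1)}$, and $\mathfrak R_t\le3\cdot2^{-d^{1/4}}$ under every input distribution.*

*(ii) For every integer $a\ge1$ there is $c_a>0$ with the following property. Let $n\ge2$, and let a hereditary model contain the same unit balls and have size at most $t^a$ for all $t\ge n$. If $\mathfrak R_n\le c_a/d$ under the uniform distribution, then $n\ge2^{(d-2)/(234a)}$.*

*Proof.* See Appendix C.2. ∎

**Remark:** By Proposition 2, the model in (i) predicts within $6\cdot2^{-d^{1/4}}$ of the best unit-norm predictor of the best stationary kernel, for every data distribution. The lower bound in (ii) is $n_0^{\Omega(\log\log n_0)}$. Thus requiring an exact out-of-sample extension has a superpolynomial cost.

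**Remark:** The program in (i) also strongly refutes linear systems over $\mathbb F_2$ with $n_0$ equations and random right-hand sides. Its feasible set depends only on the left-hand sides. So the $2^{O(d/\log d)}$ bound of Kothari et al. (2026), which the sum-of-squares hierarchy misses, is attained by a semidefinite program.

## 5. Conclusion

Semidefinite kernel learning of polynomial size, with an exact out-of-sample extension, is at most polynomially stronger than a well-chosen fixed kernel. Sample-dependent kernel learning can be superpolynomially stronger, and a multi-layer DANK model achieves this with a complete generalization guarantee.

The results have limits. The kernel in Theorem 3 depends on the input marginal, and we prove its existence without giving an efficient construction. We do not know whether the factor $\log n$ in (2) is needed. The theorem gives no information about models that can fit pure noise, or whose feasible sets use the labels. It also remains open whether a non-hereditary model can gain more than $n^{O(\log\log n)}$.

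## Appendix A. Proofs for the Fourier Gap Theorem

### A.1 Proof of Lemma 6

Let $\mathcal N$ be the noise operator that multiplies the coefficient of $\sigma_T$ by $e^{-|T|/R}$. Then $\tilde A=\mathcal N^RA$. Since $\mathcal N$ averages over random sign flips, it preserves $D$-sums of squares and does not increase $\mathbb E\|\cdot\|_*$. Define
$$
A_0=A,\qquad G_j=A_j^{1/2},\qquad A_{j+1}=\mathcal N(G_j^2)-(\mathcal NG_j)^2 .
$$
At each point, $A_{j+1}$ is the variance of a random symmetric matrix. So $0\preceq A_{j+1}\preceq\mathcal N[(G_j-cI)^2]$ for every scalar $c$. Taking $c=2^{-j-1}$ shows by induction that $0\preceq A_j\preceq4^{-j}I$. Unrolling the recursion gives
$$
\tilde A=A_R+\sum_{j<R}\mathcal N^{R-1-j}\big[(\mathcal NG_j)^2\big].
$$

Let $\Psi_j$ be the part of $\mathcal NG_j$ of degree at most $R^2$, and put $Q=\sum_{j<R}\mathcal N^{R-1-j}[\Psi_j^2]$. This is an $R^2$-sum of squares. Write $\|G\|^2=\mathbb E\|G\|_{\rm F}^2$. Parseval's identity gives
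$$
\|\mathcal NG_j-\Psi_j\|\le e^{-R}\|G_j\|,\qquad\|\Psi_j\|\le\|\mathcal NG_j\|\le\|G_j\|,
$$
and $\|G_j\|^2\le m4^{-j}$. The identity $X^2-Y^2=(X-Y)X+Y(X-Y)$ and Cauchy–Schwarz yield $\mathbb E\|(\mathcal NG_j)^2-\Psi_j^2\|_*\le2e^{-R}m4^{-j}$. Therefore
$$
\mathbb E\|\tilde A-Q\|_*\le m4^{-R}+\tfrac83me^{-R}\le4me^{-R}.
$$
Finally,
$$
\mathbb E\operatorname{tr}Q\le\sum_{j<R}\|\mathcal NG_j\|^2=\sum_{j<R}\mathbb E\operatorname{tr}(A_j-A_{j+1})\le\mathbb E\operatorname{tr}A .\qquad∎
$$

### A.2 Proof of Lemma 7

By additivity we may assume $Q=\Psi\Psi^\top$ with $\Psi=\sum_{|U|\le D}\Psi_U\sigma_U$.

**The weights.** For $0\le p\le D$ define a symmetric matrix $W^{(p)}$, indexed by $0\le r,s\le h$, by
$$
W^{(p)}_{rs}=\sum_{j=0}^{h-\max(r,s)}(-1)^j\binom pj\nu_{r+s+2j}.
$$
We claim that it is PSD. Every term of the sum has $r+s+j\le2h$, so
$$
\binom pj\frac{\nu_{r+s+2j}}{\nu_{r+s}}\le\big(D\rho^24^{4(r+s+j)}\big)^j\le10^{-j}.
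$$
Hence $W^{(p)}_{rs}/\nu_{r+s}\in[8/9,10/9]$. Moreover $\nu_{r+s}/\sqrt{\nu_{2r}\nu_{2s}}=4^{-(r-s)^2}$. Divide the $(r,s)$ entry by $\sqrt{\nu_{2r}\nu_{2s}}$. The resulting matrix has diagonal entries at least $8/9$. The absolute values of its off-diagonal entries in any row sum to at most $\frac{10}9\cdot2\sum_{i\ge1}4^{-i}=\frac{20}{27}$. It is diagonally dominant, which proves the claim.

**The polynomial.** For $|J|\le D$ and $0\le r\le h$ put
$$
\Psi_{J,r}=\sum_{U\supseteq J,\ |U\setminus J|=r}\Psi_U\,\sigma_{U\setminus J},
\qquad
Q'=\sum_{|J|\le D}\ \sum_{r,s=0}^hW^{(|J|)}_{rs}\,\Psi_{J,r}\Psi_{J,s}^\top .
$$
Then $Q'$ has degree at most $2h$, and it is PSD-valued by the claim.

**Its coefficients.** Fix $U,U'$, and write $r=|U\setminus U'|$, $s=|U'\setminus U|$ and $p=|U\cap U'|$. Suppose $r+s\le h$. This pair contributes $\Psi_U\Psi_{U'}^\top\sigma_{U\triangle U'}$ to $Q$. It contributes the same term to $Q'$ once for each $J\subseteq U\cap U'$ with $|J|=p-i$ and $i\le h-\max(r,s)$, with weight $W^{(p-i)}_{r+i,s+i}$. Using $\binom pi\binom{p-i}j=\binom pu\binom uj$ for $u=i+j$, the total weight is
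$$
\sum_i\binom piW^{(p-i)}_{r+i,s+i}
=\sum_{u=0}^{h-\max(r,s)}\binom pu\nu_{r+s+2u}\sum_{j=0}^u(-1)^j\binom uj=\nu_{r+s}.
$$
Summing over the pairs with $U\triangle U'=T$ proves the lemma. ∎

### A.3 Proof of Theorem 5

Take $\nu_r$ from Lemma 7 with $D=R^2$, and put $\alpha_r=e^{-r}\nu_r$. Then $\alpha_0=1$, $\nu_r\le1$ for $r\le h$, and
$$
\alpha_1=\frac{4\cdot256^{-h}}{e\sqrt{10}\,R}\ge\frac{256^{-h}}{3R}.
$$
Define
$$
Y=\sum_{|T|\le h}\alpha_{|T|}\widehat B(T)\sigma_T,\qquad Y_0=\sum_{|T|\le h}\nu_{|T|}\widehat B(T)\sigma_T .
$$
Since $B\succeq0$, we have $-\widehat B(\emptyset)\preceq\widehat B(T)\preceq\widehat B(\emptyset)$. There are at most $n^h$ nonempty sets of size at most $h$. Hence $\|Y_0(\sigma)\|_2\le2n^h\|\widehat B(\emptyset)\|_2$.

If $\lambda_{\min}(Y(\sigma))<0$, let $A(\sigma)$ be the projector onto one corresponding eigenvector. Otherwise let $A(\sigma)=0$. Take $Q$ from Lemma 6. Then
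$$
-\mathbb E\,\xi(Y)=\mathbb E\operatorname{tr}(AY)=\mathbb E\operatorname{tr}(\tilde AY_0)\ge\mathbb E\operatorname{tr}(QY_0)-8mn^he^{-R}\|\widehat B(\emptyset)\|_2 .
$$
With $Q'$ from Lemma 7,
$$
\mathbb E\operatorname{tr}(QY_0)=\sum_{|T|\le h}\operatorname{tr}\big(\widehat{Q'}(T)\widehat B(T)\big)
=\mathbb E\operatorname{tr}(Q'B)-\sum_{h<|T|\le2h}\operatorname{tr}\big(\widehat{Q'}(T)\widehat B(T)\big).
$$
The first term on the right is nonnegative, because $Q'$ and $B$ are PSD-valued. For the remaining terms,
$$
\|\widehat{Q'}(T)\|_*\le\mathbb E\operatorname{tr}Q'=\mathbb E\operatorname{tr}Q\le\mathbb E\operatorname{tr}A\le1 .
$$
So $\mathbb E\operatorname{tr}(QY_0)\ge-\sum_{h<|T|\le2h}\|\widehat B(T)\|_2$, and the theorem follows. ∎

## Appendix B. Proofs for Hereditary Models

### B.1 Proof of Proposition 4

Let $H$ be the left side of the claimed inequality. Put $m=n^{11a}$, $h=13a$ and $R=\lceil29a\ln n\rceil$.

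**Step 1: normalization.** Given the data, choose for each $j$ a feasible $z_j$ that attains the $j$-th supremum to within $1/n$. Let $\bar z$ be their mean, which is feasible. Since $0\preceq M(z_j)\preceq NM(\bar z)$, the range of each $M(z_j)$ lies in that of $M(\bar z)$. All points used below lie in the affine hull of the $z_j$. We may therefore restrict to this range and conjugate so that $M(\bar z)=I$, without changing feasibility on that hull. If the range is zero, the matrices below are empty and $\xi=0$.

The traces of the $M(z_j)$ now average at most $m$, so at most $N/n$ of them exceed $mn$. Replace those $z_j$ by $\bar z$, keeping $\bar z$ unchanged. Writing $M_j=M(z_j)$ and $c_j=(c_{ji})_{i\le t}$, we obtain
$$
\|M_j\|_{\rm F}\le n^{12a},\qquad\frac1N\sum_jM_j\preceq2I,\qquad
\mathbb E\,\frac1{Nt}\sum_j\langle c_j,f(z_j)\rangle\ge H-\frac3n . \tag{4}
$$

**Step 2: a random subsample creates a gap.** Split $[t]$ into $n$ consecutive groups of $n^{10}$ indices. Choose $i_s$ uniformly in group $s$, independently across groups and independently of the data. For $T\subseteq[n]$ put $c_j(T)=\prod_{s\in T}c_{ji_s}$. Define
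$$
B(\sigma)=\frac1N\sum_jM_j\prod_{s=1}^n(1+c_{ji_s}\sigma_s)\succeq0,
\qquad\text{so that}\qquad
\widehat B(T)=\frac1N\sum_jc_j(T)M_j .
$$
Let $r_s(j,j')$ be the average of $c_{ji}c_{j'i}$ over group $s$. Averaging over the chosen indices only, and then using (4), gives
$$
\mathbb E_{i_1,\dots,i_n}\|\widehat B(T)\|_{\rm F}^2
=\frac1{N^2}\sum_{j,j'}\operatorname{tr}(M_jM_{j'})\prod_{s\in T}r_s(j,j')
\le\frac{n^{24a}}{N^2}\sum_{j,j'}\prod_{s\in T}|r_s(j,j')| .
$$
The last expression does not involve the program. For $j\ne j'$, the variables $r_s(j,j')$ are independent across $s$, and $\mathbb E|r_s(j,j')|\le N^{-1}+n^{-5}\le n^{-4}$. Hence
$$
\mathbb E\|\widehat B(T)\|_2\le n^{12a}\big(N^{-1/2}+n^{-2|T|}\big).
$$
Summing over the band,
$$
\mathbb E\sum_{h<|T|\le2h}\|\widehat B(T)\|_2\le n^{12a}\big(n^{2h}N^{-1/2}+n^{-h}\big)\le\frac2n . \tag{5}
$$

**Step 3: a feasible point for random labels.** Draw $\sigma\in\{\pm1\}^n$ independently of everything else. With the numbers $\alpha_r$ of Theorem 5, put
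$$
\omega_j=\frac1N\sum_{|T|\le h}\alpha_{|T|}c_j(T)\sigma_T,\qquad\Omega=\sum_j\omega_j,\qquad Y=\sum_j\omega_jM_j .
$$
Then $Y$ is the polynomial in Theorem 5. By (4) and (5),
$$
\mathbb E\,\xi(Y)\le\frac2n+16n^{24a}e^{-R}\le\frac3n .
$$
The $n$ selected data points are i.i.d., so
$$
\mathbb E(\Omega-1)^2=\sum_{1\le|T|\le h}\frac{\alpha_{|T|}^2}{N^2}\sum_{j,j'}(\mathbb E\,c_{j1}c_{j'1})^{|T|}\le\frac{2n^h}N\le\frac1{n^2}.
$$
Put $\zeta=\xi(Y)+|\Omega-1|$. Then $\mathbb E\zeta\le4/n$ and $1\le\Omega+\zeta\le1+2\zeta$. The affine combination
$$
z^*=\frac{\sum_j\omega_jz_j+\zeta\bar z}{\Omega+\zeta}
$$
satisfies $M(z^*)=(Y+\zeta I)/(\Omega+\zeta)\succeq0$. Thus $f(z^*)\in\mathcal H_S$.

**Step 4: its correlation with the labels.** Let $\Theta(z)=\frac1n\sum_s\sigma_sf(z)_{i_s}$. This is affine in $z$, and $|\Theta|\le1$ at feasible points. By heredity, $f(z^*)$ restricts to a feasible vector on $(x_{i_1},\dots,x_{i_n})$. This subsample is i.i.d. and independent of $\sigma$, so $\mathbb E\,\Theta(z^*)\le\mathfrak R_n$. Also,
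$$
\sum_j\omega_j\Theta(z_j)=(\Omega+\zeta)\Theta(z^*)-\zeta\Theta(\bar z)\le\Theta(z^*)+3\zeta . \tag{6}
$$
We have $\mathbb E_\sigma[\omega_j\sigma_s]=\alpha_1c_{ji_s}/N$, and the $z_j$ do not depend on the chosen indices. The left side of (6) therefore has expectation
$$
\alpha_1\,\mathbb E\,\frac1{Nt}\sum_j\langle c_j,f(z_j)\rangle\ge\alpha_1\Big(H-\frac3n\Big).
$$
Hence $\alpha_1(H-3/n)\le\mathfrak R_n+12/n$, and so
$$
H\le3\cdot256^{13a}\,\lceil29a\ln n\rceil\,\Big(\mathfrak R_n+\frac{15}n\Big).\qquad∎
$$

### B.2 Proof of Theorem 3

Let $\Delta\ge0$ be the bound in Proposition 4. We select features greedily, in the manner of the statistical query dimension (Blum et al., 1994). Suppose that $g_1,\dots,g_{j-1}:\mathcal X\to[-1,1]$ have been selected, where $j\le N$. Put
$$
\mathcal V=\Big\{\sum_{i<j}\beta_ig_i:\ \|\beta\|_1\le N\Big\},\qquad k_0(x,x')=\frac1N\sum_{i<j}g_i(x)g_i(x').
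$$
Each member of $\mathcal V$ has $k_0$-norm at most $N^{3/2}$. If $\min_{\mathcal V}\mathcal E_P\le\widehat{\mathcal E}_{P,t}+\Delta$ for every loss and every $P$ with marginal $\mu$, the theorem holds with this $k_0$.

Otherwise, fix a loss and a distribution $P_j$ for which the inequality fails. Let $u$ minimize $\mathcal E_{P_j}$ over $\mathcal V$. By the optimality condition and the sum rule for subgradients, there is $c_j(x,y)\in[-1,1]$ such that $-c_j(x,y)$ is a subgradient of $\ell(\cdot,y)$ at $u(x)$, and
$$
\mathbb E[c_ju]=\max_{u'\in\mathcal V}\mathbb E[c_ju']=N\max_{i<j}|\mathbb E[c_jg_i]| .
$$
An empty maximum is zero. Define
$$
g_j(x)=\mathbb E[c_j(x,y)\mid x],\qquad H_j=\mathbb E\sup_{f\in\mathcal H_S}\frac1t\sum_{i=1}^tc_j(x_i,y_i)f_i\le1 .
$$
The subgradient inequality $\ell(f_i,y_i)\ge\ell(u(x_i),y_i)-c_j(x_i,y_i)(f_i-u(x_i))$ gives
$$
\widehat{\mathcal E}_{P_j,t}\ge\mathcal E_{P_j}(u)+\mathbb E[c_ju]-H_j .
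$$
Since $\mathcal E_{P_j}(u)>\widehat{\mathcal E}_{P_j,t}+\Delta$, it follows that
$$
1\ge H_j>\Delta+N\max_{i<j}|\mathbb E_\mu[g_ig_j]| . \tag{7}
$$

Suppose this happens for all $j=1,\dots,N$. Given $x\sim\mu$, draw labels $y^{(1)},\dots,y^{(N)}$ independently from the conditional laws of $P_1,\dots,P_N$. For $j\ne j'$, the product of $c_j(x,y^{(j)})$ and $c_{j'}(x,y^{(j')})$ has mean $\mathbb E_\mu[g_jg_{j'}]$. By (7), this is at most $1/N$ in absolute value. Proposition 4 then gives $\frac1N\sum_jH_j\le\Delta$, contradicting (7). ∎

## Appendix C. Proofs for the Multi-layer Model

### C.1 Proof of Theorem 8

**Size.** A tuple belongs to at most one block, where it has $b-1$ partners. By induction, each index lies in at most $(b-1)^l$ tuples of $\mathcal Z_l$. Thus
$$
|\mathcal Z_l|\le m_l:=t(b-1)^l/2^l .
$$
The matrix inequalities in (3) have total order at most $2t+1+\sum_{l=1}^{L-1}(m_l+1)\le4tb^L$. The linear equations are removed by parametrization.

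**One layer.** Define $w_i=\sigma_i$ on $\mathcal Z_0$, $w_{ij}=\sigma_i\sigma_jK_{ij}$ on $\mathcal Z_1$, and $w_{zz'}=w_zw_{z'}$ on higher levels. These weights lie in $[-1,1]$, as do all entries of a feasible $f_l$. Hence
$$
\theta_l:=\frac1{m_l}\sum_{z\in\mathcal Z_l}w_zf_l(z)\in[-1,1].
$$
Our goal is to bound $\theta_0$. For a block $\mathcal V\subseteq\mathcal Z_l$, test the constraint on $f_lf_l^\top$ against the vector $(w_z)_{z\in\mathcal V}$. This gives
$$
\Big(\sum_{z\in\mathcal V}w_zf_l(z)\Big)^2\le b+2\sum_{\{z,z'\}\subseteq\mathcal V}w_{zz'}f_{l+1}(zz'). \tag{8}
$$
Let $\theta_l'$ be the part of $\theta_l$ coming from tuples in blocks. There are at most $m_l/b$ blocks. By Cauchy–Schwarz and (8),
$$
(\theta_l')^2\le\frac{m_l+2m_{l+1}\theta_{l+1}}{b\,m_l}\le\frac1b+|\theta_{l+1}| .
$$
In each cluster, every unused tuple meets one of the fewer than $b$ tuples kept in the last scan. So there are at most $vb2^l(b-1)^l$ unused tuples, and $|\theta_l-\theta_l'|\le vb4^l/t\le1/b$. Therefore
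$$
\theta_l^2\le|\theta_{l+1}|+\frac3b . \tag{9}
$$

**All layers.** The map $x\mapsto x^p$ is increasing and $p$-Lipschitz on $[0,1]$. Applying it to (9) with $p=2^{L-l-1}$ and summing over $l$ gives
$$
|\theta_0|^{2^L}\le|\theta_L|+\frac{3(2^L-1)}b . \tag{10}
$$

**The top layer.** Since $f_L$ is constant on each cluster $\mathcal C$,
$$
|\theta_L|\le\frac1{m_L}\sum_{\mathcal C}\Big|\sum_{z\in\mathcal C}w_z\Big| .
$$
The right side does not depend on the feasible point. We have $\mathbb E\,w_zw_{z'}=0$ unless $z$ and $z'$ have the same set of indices. For each $z$ there are at most $(b-1)^L$ such $z'$. Thus
$$
\mathbb E\sup|\theta_L|\le\frac1{m_L}\sum_{\mathcal C}\sqrt{|\mathcal C|(b-1)^L}\le\sqrt{\frac{v(b-1)^L}{m_L}}=\sqrt{\frac{2^Lv}t}\le\frac1b .
$$
By (10) and Jensen's inequality, $\mathbb E\sup|\theta_0|\le(3\cdot2^L/b)^{1/2^L}\le3b^{-1/2^L}$. ∎

### C.2 Proof of Corollary 10

(i) For $d\ge4$, take $k\equiv1$ and
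$$
L=\lfloor\tfrac12\log_2d\rfloor,\qquad v=2^{\lceil d/(L+1)\rceil},\qquad b=2^{\lceil d^{3/4}\rceil},\qquad n_0=4^Lb^2v .
$$
Let $G_l$ consist of the vectors whose first $\min\{d,\,l\log_2v\}$ coordinates vanish. Proposition 9 gives the containment. Since $2^L\le\sqrt d$, Theorem 8 gives the bound on $\mathfrak R_t$. Finally $b^L=2^{O(d^{3/4}\log d)}=n_0^{o(1)}$, which gives the size bound.

(ii) For a parity $\chi:\mathcal X\to\{\pm1\}$, the kernel $\chi(x)\chi(x')$ is stationary, and $\pm\chi$ lie in its unit ball. So the model contains $\pm\chi$. In particular $\mathfrak R_n\ge\frac1n\mathbb E|\sum_i\sigma_i|\ge1/n$.

We may assume $n\le2^d$. With $c_a=1/(4C_a)$, the error term in (2) is then at most $1/2$. Apply Theorem 3 with the hinge loss and labels $y=\chi(x)$, for which the training risk is zero. For every $\chi$ we obtain $u$ with $\|u\|_{k_0}\le n^{117a}$ and $\mathbb E[\chi u]\ge1/2$.

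On the other hand, for any kernel with $k_0(x,x)\le1$, Parseval's identity gives
$$
\sum_\chi\big\|\mathbb E[\chi(x)k_0(x,\cdot)]\big\|_{k_0}^2=\mathbb E\,k_0(x,x)\le1 .
$$
Hence some parity satisfies
$$
\mathbb E[\chi u]\le2^{-d/2}\|u\|_{k_0}\qquad\text{for all }u. \tag{11}
$$
Therefore $n^{117a}\ge2^{d/2-1}$, as claimed. ∎
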